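# Coordinate-Wise Methods Match All Bounded-Query Algorithms in Dimension-Free $\ell_p$ Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that stochastic gradient methods lose nothing in dimension-free worst-case risk by updating each coordinate separately. Consider any uniformly smooth problem class in $\ell_p$ geometry, $2\le p\le\infty$, that is closed under averaging independent problems and under permuting and splitting coordinates. The standard convex and non-convex classes qualify. Suppose the coordinates' noise levels obey a positive budget in the dual norm. Then every algorithm whose queries are bounded independently of the dimension is matched, up to any additive error, by a method that sets each coordinate to a function of that coordinate's own past gradients, followed by arbitrarily fine rounding. The function is drawn at random once, is the same for all coordinates and dimensions, and is odd and homogeneous of degree $1/(p-1)$. For $p=\infty$ this is the form of Adam, and a block version gives the form of Muon. The theorem proves that such a function exists and does not identify it. As an application, we determine up to a logarithm the complexity of smooth convex optimization in this model with finite-variance noise.

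## 1 Introduction

The most widely used stochastic optimizers share a restrictive design. AdaGrad [9], Adam [18], signSGD [4] and Lion [6] move each coordinate using only the gradients observed in that coordinate. With their damping constants set to zero, they also ignore the scale of those gradients. Shampoo [12] and Muon [17] do the same with a weight matrix in place of a coordinate. A general algorithm has far more options: it can compare coordinates, estimate their interactions, compute global norms and search along lines. This paper asks whether those options improve worst-case performance.

Arjevani et al. [1] proved that stochastic gradient descent (SGD) has the optimal rate for finding stationary points of smooth functions under bounded variance. Their proof is specific to one Euclidean problem class. They construct a function that is hard for *zero-respecting* algorithms, and then use a random rotation to make it hard for all algorithms. The optimizers above are naturally analyzed in the $\ell_\infty$ norm [2, 3, 24], which is not rotation invariant. They are also used on many classes whose optimal rates are unknown.

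We study the form of optimal algorithms directly. Let $2\le p\le\infty$ and $1/p+1/q=1$. Distances are measured in $\ell_p$ and gradients in $\ell_q$. In the simplest version of the model, the oracle satisfies

$$\mathbb E\,g(x,z)=\nabla F(x),\qquad \sum_i \big(\operatorname{Var} g_i(x,z)\big)^{q/2}\le\sigma^q\quad\text{for all }x. \tag{1}$$

For $p=2$ this is the bounded variance condition of [1]. For $p=\infty$ it bounds the sum of the coordinates' standard deviations. We compare arbitrary algorithms with methods of the form

$$x_i^{(t)}=\psi\big(g_i^{(1)},\dots,g_i^{(t-1)}\big),\qquad \psi(\pm c\,y)=\pm c^{1/(p-1)}\psi(y)\quad\text{for }c>0. \tag{2}$$

### 1.1 Contributions

Our results concern *dimension-free* risk, meaning the worst case over all dimensions. They assume $\sigma>0$, and they apply to algorithms whose queries have norm at most some $B<\infty$ that does not depend on the dimension.

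1. **Theorem 1.** Take any uniformly smooth class closed under averaging, permuting and splitting (Definition 1), any number of queries and any $\delta_0>0$. There is a random function $\psi$ for which (2), with arbitrarily fine rounding, has risk at most the minimax risk plus $\delta_0$. No multiplicative factor or extra query is needed. The theorem also covers heavy-tailed noise, and blocks from any fixed finite-dimensional normed space.

2. **Theorem 2.** For convex $L$-smooth functions with a minimizer in the unit $\ell_p$ ball, $B\ge1$ and $\epsilon\le L/400$, the complexity of reaching expected suboptimality $\epsilon$ under (1) is
$$\widetilde\Theta\Big((L/\epsilon)^{\frac p{p+2}}+(L/\epsilon)^{\frac{p-2}{p+2}}\,\sigma^2/\epsilon^2\Big).$$

Under the hypotheses of Theorem 1, we obtain three consequences.

- **The geometry determines an optimal form.** Degree one, as in SGD with momentum, suffices for $p=2$. Degree zero, as in Adam, suffices for $p=\infty$. For the maximum spectral norm over layers of a fixed shape, it suffices to use layer-wise, scale-invariant, rotation-equivariant updates, as in Muon. We do not claim that these named algorithms are themselves optimal.
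- **Bounded amounts of global information do not help.** The comparison holds even if the competing algorithm receives any fixed number of bits of arbitrary advice. This covers finite-precision function values, line searches and hyperparameters chosen in hindsight.
- **Zero-respecting lower bounds apply to all bounded-query algorithms.** Methods of the form (2) are zero-respecting, so the transfer loses nothing. It requires neither rotation invariance nor a robust hard instance.

### 1.2 Our approach

Call a method *local* if each coordinate acts only on its own observations. Suppose a distribution over problems is hard for every local method. We average a large number of problems from this distribution on disjoint coordinates, and then shuffle the coordinates.

An algorithm cannot distinguish two coordinates with the same history. All it effectively chooses is the fraction of such coordinates that receive each query value. These fractions define a local method with almost the same loss. The minimax theorem then gives one randomized local method that works on all problems.

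This argument needs histories to repeat, so queries and responses must be rounded. Rounding biases the oracle. We remove the bias with a correction that appears only rarely, adapting the Bernoulli noise of [1].

The resulting local method has no scaling symmetry. To create one, we split each coordinate into many pieces whose sizes range over many scales, and run the method on the pieces. Their weighted sum concentrates, and averaging over scales makes its limit homogeneous.

### 1.3 Related work

Oracle lower bounds go back to Nemirovski and Yudin [21]. Carmon et al. [5] reduce deterministic algorithms to zero-respecting ones on rotation-invariant classes. Their treatment of randomized algorithms, like that of [1], relies on the particular hard function. The noiseless term of Theorem 2, and the use of a smoothed maximum to prove it, are due to Guzmán and Nemirovski [13].

Two earlier structural results are closest to ours. Cheng, Levy and Duchi [7] characterize geometries in which diagonally preconditioned gradient methods are rate-optimal for stochastic convex optimization. Drori and Taylor [8] convert a greedy subspace search into a fixed-step method with the same guarantee, for noiseless Euclidean convex problems. More recently, Grimmer, Jo and Park [11] prove exact optimality results within the family of fixed-step methods. Theorem 1 needs no convexity or Euclidean structure, and compares with all bounded-query randomized algorithms. Unlike these works, it gives no explicit method.

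Several papers show that particular coordinate-wise methods benefit from $\ell_\infty$ geometry [2, 4, 16, 24]. Bernstein and Newhouse [3] interpret practical optimizers as steepest descent in different norms. Orabona and Pál [22] study scale invariance as a design requirement.

Our shuffling lemma is a sequential counterpart of a principle from compound decision theory: permutation-equivariant rules are asymptotically no better than separable ones [10, 14]. Here the coordinates also interact through the objective. Related symmetry results hold for exchangeable teams [23]. Averaging over scales follows the idea of the Hunt–Stein theorem [20].

### 1.4 Organization

Section 2 defines the model. Section 3 reduces general algorithms to local ones, and Section 4 obtains homogeneity and proves the main theorem. Section 5 treats convex optimization and other oracle models. Section 6 discusses limitations.

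**Notation.** We write $\mathcal P(\mathcal U)$ for the probability measures on a compact metric space $\mathcal U$, with the weak topology. Note that $q-1=q/p=1/(p-1)$. We use $m^{1/\infty}=1$ and $0^0=1$.

## 2 Setup

**Geometry.** Let $E=\mathbb R^k$ have norm $|\cdot|$ and dual norm $|\cdot|_*$. Let $\mathcal G$ be a closed group of orthogonal matrices that preserve $|\cdot|$, with $-I\in\mathcal G$. A point $x\in E^d$ consists of $d$ *blocks*. Set
$$\|x\|=\big\|(|x_i|)_i\big\|_p,\qquad \|y\|_*=\big\|(|y_i|_*)_i\big\|_q .$$
The coordinate-wise case is $E=\mathbb R$ with $\mathcal G=\{\pm1\}$. For matrix layers, $|\cdot|$ is the spectral norm and $\mathcal G$ acts by left and right orthogonal multiplication.

Given $U_1,\dots,U_n\in\mathcal G$ and $a_j\ge0$ with $\sum_ja_j^q=1$, the associated *splitting* $S:E^{dn}\to E^d$ and its right inverse $S^+$ are
$$(Sx)_i=\sum_ja_jU_jx_{ij},\qquad (S^+v)_{ij}=a_j^{q-1}U_j^\top v_i .$$
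Hölder's inequality gives $\|Sx\|\le\|x\|$. Also $\|S^+v\|=\|v\|$ and $\|S^\top y\|_*=\|y\|_*$.

**Function classes.** A *problem* is a differentiable $F:E^d\to\mathbb R$ together with a loss $\ell:E^d\to[0,\infty)$.

**Definition 1.** A nonempty class $\mathcal F$ of problems is *admissible* if it has the following properties.

- **(A)** If $(F_j,\ell_j)\in\mathcal F$ for $j\le m$, then $\mathcal F$ contains their average on disjoint blocks,
$$F(x^1,\dots,x^m)=\frac1m\sum_jF_j(m^{1/p}x^j),\qquad \ell(x^1,\dots,x^m)=\frac1m\sum_j\ell_j(m^{1/p}x^j).$$
- **(S)** If $(F,\ell)\in\mathcal F$ and $S$ is a splitting or a permutation of blocks, then $(F\circ S,\ell\circ S)\in\mathcal F$.
- **(R)** For each radius, on the ball of that radius about $0$, the gradients have a common bound $G$ in $\|\cdot\|_*$, and the maps $\nabla F$ and $\ell$ have a common modulus of continuity $\omega$, over all of $\mathcal F$.

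Call $F$ *$L$-smooth* if $\|\nabla F(x)-\nabla F(x')\|_*\le L\|x-x'\|$. Splitting preserves this property because $S$ is a contraction. Averaging preserves it because $q\le p$:
$$\|\nabla F(x)-\nabla F(x')\|_*\le L\Big(\frac1m\sum_j\|m^{1/p}(x^j-x'^j)\|^q\Big)^{1/q}\le L\|x-x'\|.$$
It follows that these two classes are admissible:

- $L$-smooth functions with $F(0)-\inf F\le\Delta$, with loss $\ell=\|\nabla F\|_*^q$. For $p=2$ and $E=\mathbb R$, this is the function class of [1].
- Convex $L$-smooth functions with a minimizer of norm at most $D$, with loss $\ell=F-\inf F$.

By Hölder's inequality, one may also impose a Lipschitz bound on the $s$th derivative whenever $s+1\le p$. For $p=\infty$ this allows every order.

**Oracle classes.** Fix $\alpha\in[1,\infty]$ and $\sigma>0$. For a random $\xi\in E^d$ define the norm
$$\mathsf N(\xi)=\Big(\sum_i\big\|\,|\xi_i|_*\big\|_{L^\alpha}^q\Big)^{1/q}.$$
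An *oracle* for $F$ is a measurable map $g(x,z)=\nabla F(x)+\xi(x,z)$ with $\mathbb E\,\xi(x,z)=0$ and $\mathsf N(\xi(x,z))\le\sigma$ for every $x$. Condition (1) is the case $E=\mathbb R$, $\alpha=2$.

**Optimization algorithms.** In round $t\le N$, an algorithm chooses $x^{(t)}$ and observes $g^{(t)}=g(x^{(t)},z^{(t)})$, where the seeds $z^{(t)}$ are i.i.d. It then outputs $x^{(N+1)}$. It may be randomized and may depend on $d$. It is *$B$-bounded* if $\|x^{(t)}\|\le B$ for all $t\le N+1$.

**Definition 2.** A *homogeneous rule* is a Borel map $\psi:\bigsqcup_{t=0}^NE^t\to E$ such that
$$\psi(cUy_1,\dots,cUy_t)=c^{q-1}U\psi(y_1,\dots,y_t)\qquad\text{for all }c>0,\ U\in\mathcal G.$$
The associated method with precision $\tau\in(0,1)$ sets
$$x_i^{(t)}=Q\Big(\psi\big(g_i^{(1)},\dots,g_i^{(t-1)}\big)\Big). \tag{3}$$
The map $Q$ multiplies by $w$ and rounds each scalar entry to the nearest multiple of $\tau$. The number $w$ is drawn once, uniformly from $[1-\tau,1]$.

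The rounding lets us handle oracles that are discontinuous in $x$.

**Complexity measures.** We allow the competitor to run $M$ algorithms on the same seeds and keep the best output in hindsight:
$$\mathfrak r_N(B,M)=\sup_d\ \inf_{\mathsf A_1,\dots,\mathsf A_M}\ \sup_{(F,\ell),\,g}\ \mathbb E\min_{a\le M}\ell\big(x^{(N+1)}_{\mathsf A_a}\big).$$
The algorithms are $B$-bounded, and the problems are those in $\mathcal F$ with $d$ blocks. The usual dimension-free minimax risk is $\mathfrak r_N(B,1)$. An algorithm with $b$ bits of advice is covered by $M=2^b$.

## 3 Reduction to local policies

Fix $N$ and $B$. Let $\mathfrak r=\inf_M\mathfrak r_N(B,M)$, which we assume finite. Fix a rational $\delta\in(0,1)$ and put
$$v=\frac{\mathfrak r+3\delta}{(1-\delta)^2},\qquad\theta=\frac\delta N .$$
Take $G$ and $\omega$ from (R) for radius $3B+1$. Choose $\eta\in(0,1)$ so small that
$$\beta:=\omega\big(\eta(1+2B)\big)+\eta(G+\sigma)\le\min\{\delta,\ \delta\sigma\theta/4\}. \tag{4}$$

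### 3.1 Test problems and policies

Let $\rho=1+\eta/2$. For each of the two norms on $E$, fix a finite $(\eta/2)$-net of its unit sphere. Define $\operatorname{fl}(y)$ by rounding the length of $y$ down to an integer power of $\rho$ and its direction to a nearest net point, with $\operatorname{fl}(0)=0$. In the corresponding norm,
$$|\operatorname{fl}(y)-y|\le\eta|y|,\qquad|\operatorname{fl}(y)|\le|y|,\qquad\operatorname{fl}(\rho y)=\rho\operatorname{fl}(y). \tag{5}$$
We apply $\operatorname{fl}$ block by block, using the primal norm for queries and the dual norm for responses.

Let $\mathcal X$ and $\mathcal Y$ be the primal and dual ranges of $\operatorname{fl}$. Both are countable, and their nonzero points are isolated. If $p=\infty$, restrict $\mathcal X$ to the ball of radius $B$. If $p<\infty$, add a point $\infty$ to $\mathcal X$. In both cases $\mathcal X$ is compact.

Let $Z_\zeta$ replace every block of norm less than $\zeta$ by zero. A *test problem* is a tuple $I=(F,\ell,g,P)$, where $(F,\ell)\in\mathcal F$, $g$ is an oracle for $F$, and $P:E^d\to E^d$ is a Borel map satisfying
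$$\|P(x)-x\|\le\eta(1+\|x\|),\qquad P=P\circ Z_\zeta\ \text{ for some }\zeta>0 .$$
It answers a query $x\in\mathcal X^d$ with $\operatorname{fl}(g(P(x),z))$. A run has
$$\text{cost}=\ell\big(P(x^{(N+1)})\big)+\kappa\sum_{t\le N+1}\|x^{(t)}\|^p,\qquad\kappa=\frac{\delta}{(N+1)B^p}.$$
The cost is infinite if any block of any $x^{(t)}$ equals $\infty$. For $p=\infty$ we omit the second term.

Let $\mathcal H=\bigsqcup_{t=0}^N\mathcal Y^t$ be the set of response histories of one block. A *table* is an element $u$ of the compact metrizable space $\mathcal U=\mathcal X^{\mathcal H}$. A *policy* is a measure $\lambda\in\mathcal P(\mathcal U)$. To run a policy, each block draws an independent table $u\sim\lambda$ and plays $u(h)$ after seeing history $h$. For $0<c<\infty$ let
$$r_c(\lambda,I)=\mathbb E\min\{c,\text{cost}\}.$$
For a finitely supported distribution $\pi$ on test problems, let $r_c(\lambda,\pi)$ denote its $\pi$-average.

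**Lemma 1.** *The map $\lambda\mapsto r_c(\lambda,I)$ is continuous.*

**Proof.** Fix the seeds and take a convergent sequence of $d$-tuples of tables. Suppose the runs eventually share their responses with the limiting run before round $t$. If the limiting query in round $t$ is finite, the queries eventually agree with it after applying $Z_\zeta$, so the next responses agree too. If it has an infinite block, the costs tend to infinity. By induction, $\min\{c,\text{cost}\}$ is continuous on $\mathcal U^d$. Dominated convergence and continuity of $\lambda\mapsto\lambda^{\otimes d}$ finish the proof. ∎

### 3.2 Shuffled copies

Let $\pi$ have finite support and rational weights. Take $m$ test problems in exactly the proportions $\pi$, with independent seeds, and label all their blocks by a uniformly random permutation. In each round a *player* assigns a finite element of $\mathcal X$ to every label and sees the response at every label. The player may use all its past observations.

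**Lemma 2.** *For every $c$ and $\varepsilon>0$, with probability tending to one as $m\to\infty$, uniformly over players,*
$$\frac1m\sum_{j\le m}\mathrm{cost}_j\ \ge\ \min_\lambda r_c(\lambda,\pi)-\varepsilon .$$

The proof is in Appendix A.

### 3.3 From algorithms to policies

We now realize the shuffled game with an unbiased oracle for a problem in $\mathcal F$.

**Lemma 3.** *For every such $\pi$ and every $c$, we have $\min_\lambda r_c(\lambda,\pi)\le v$.*

**Proof.** Write $v_\pi$ for the minimum. Let $I_0$ be any test problem with a noiseless oracle; for its map $P$ one can take $Z_\zeta$ with small $\zeta$. Let $\pi'$ give weight $1-\delta$ to $\pi$ and weight $\delta$ to $I_0$. Costs are nonnegative, so $\min_\lambda r_c(\lambda,\pi')\ge(1-\delta)v_\pi$.

Take copies $(F_j,\ell_j,g_j,P_j)$, $j\le m$, in the proportions $\pi'$. Let $(F,\ell)\in\mathcal F$ be their average, with the blocks shuffled. We suppress the permutation in the notation. With independent seeds $z=(z_j)_j$, define
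$$\bar g(x,z)=\big(m^{-1/q}g_j(m^{1/p}x^j,z_j)\big)_j=\nabla F(x)+\xi(x,z).$$
The noiseless copies leave room in the noise budget:
$$\mathsf N(\xi(x,z))\le(1-\delta)^{1/q}\sigma\le(1-\delta/2)\sigma .$$

Next define
$$\bar P(x)=\Big(m^{-1/p}P_j\big(\operatorname{fl}(m^{1/p}x^j)\big)\Big)_j,\qquad \tilde g(x,z)=m^{-1/q}\operatorname{fl}\big(m^{1/q}\bar g(\bar P(x),z)\big).$$
An algorithm interacting with $\tilde g$ is a player in the shuffled game, with queries $\operatorname{fl}(m^{1/p}x)$.

By (5) and Minkowski's inequality, $\|\bar P(x)-x\|\le\eta(1+2\|x\|)$. For $\|x\|\le B$, the definition (4) therefore gives
$$|\ell(\bar P(x))-\ell(x)|\le\beta,\qquad \mathsf N(b(x,z))\le\beta,$$
where $b(x,z)=\tilde g(x,z)-\nabla F(x)-\xi(\bar P(x),z)$.

Add an independent $\iota\sim\mathrm{Bernoulli}(\theta)$ to the seed and set
$$g^\star(x,(z,\iota))=\tilde g(x,z)-\frac\iota\theta\,\mathbb E_z\,b(x,z)\qquad\text{for }\|x\|\le B.$$
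Outside this ball let $g^\star=\bar g$. Then $g^\star$ is unbiased, and its noise has $\mathsf N$-norm at most $(1-\delta/2)\sigma+2\beta/\theta\le\sigma$. It is thus an oracle for $F$.

With probability at least $1-N\theta=1-\delta$, all $N$ values of $\iota$ vanish. On this event, every $B$-bounded algorithm has the same run with $g^\star$ as with $\tilde g$. Its average cost in the shuffled game is then at most $\ell(x^{(N+1)})+\beta+\delta$.

Apply Lemma 2 with $\varepsilon=\delta$ to each of $M$ algorithms, take a union bound, and let $m\to\infty$. This yields
$$\mathfrak r_N(B,M)\ge(1-\delta)\big((1-\delta)v_\pi-3\delta\big).$$
Taking the infimum over $M$ gives $v_\pi\le v$. ∎

**Proposition 1.** *There is a distribution $\Lambda$ on policies such that drawing $\lambda\sim\Lambda$ and running it has expected cost at most $v$ on every test problem.*

**Proof.** Fix $c$ and test problems $I_1,\dots,I_n$. By Lemma 1, the vectors $\big(\int r_c(\lambda,I_j)\,d\Lambda(\lambda)\big)_{j\le n}$ form a compact convex set as $\Lambda$ varies. If this set missed $(-\infty,v]^n$, strict separation would give a probability vector $\pi$ with $\min_\lambda r_c(\lambda,\pi)>v$. A nearby rational $\pi$ would contradict Lemma 3.

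Since $r_c$ increases with $c$, the closed sets $\{\Lambda:\int r_c(\lambda,I)\,d\Lambda\le v\}$, indexed by $(c,I)$, have the finite intersection property. They lie in the compact space $\mathcal P(\mathcal P(\mathcal U))$, so they have a common point. Let $c\to\infty$ and use monotone convergence. ∎

## 4 Optimality of homogeneous rules

**Theorem 1.** *Let $p\in[2,\infty]$, $\alpha\in[1,\infty]$ and $\sigma>0$, and let $\mathcal F$ be admissible. For all $N\ge1$, $0<B<\infty$ and $\delta_0>0$, there are a random homogeneous rule $\psi$ and a number $\tau_0>0$ with the following property. For every $d$, every $(F,\ell)\in\mathcal F$ with $d$ blocks, every oracle for $F$ and every precision $\tau\le\tau_0d^{-1/p}$, the method (3) satisfies*
$$\mathbb E\,\ell\big(x^{(N+1)}\big)\le\inf_M\mathfrak r_N(B,M)+\delta_0 .$$
*If $p=\infty$, then $|\psi|\le B$.*

Two remarks clarify the statement.

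- The rule is drawn before the run and shared by all blocks. Its law depends on the class and the stated parameters. It does not depend on the problem or on $d$.
- For $p=\infty$ the method is itself $(B+O(\tau))$-bounded. For $p<\infty$ we do not claim an almost sure bound on its queries.

There is nothing to prove if $\mathfrak r=\infty$. Otherwise choose $\delta$ so that $v\le\mathfrak r+\delta_0$, and take $\Lambda$ from Proposition 1. Throughout this section $\lambda\sim\Lambda$, and tables are drawn from $\lambda$. For a history $y=(y_1,\dots,y_t)$ write $|y|_*=\max_s|y_s|_*$, which is $0$ for the empty history.

### 4.1 A growth bound

**Lemma 4.** *There is $C<\infty$ such that $(\mathbb E|u(h)|^2)^{1/2}\le C|h|_*^{q-1}$ for all $h\in\mathcal H$ with $|h|_*\le\sigma$.*

**Proof.** For $p=\infty$ take $C=B$. Suppose $p<\infty$ and $|h|_*>0$, and let $n=\lfloor(\sigma/|h|_*)^q\rfloor$.

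A splitting with weights $(1,0,\dots,0)$ gives a problem with at least $n$ blocks on which $F$ does not depend. On $n$ of these blocks, let the oracle return independent uniform samples from the list $\pm h_1,\dots,\pm h_t$. Let it be exact elsewhere. Its noise has $\mathsf N$-norm at most $n^{1/q}|h|_*\le\sigma$. Together with $P=Z_\zeta$ for small $\zeta$, this is a test problem.

Each of the $n$ blocks sees the history $h$ with probability at least $(2N)^{-N}$, independently of its table. Proposition 1 gives
$$\kappa\,n\,(2N)^{-N}\,\mathbb E|u(h)|^p\le v .$$
The claim follows from $n\ge\frac12(\sigma/|h|_*)^q$ and $p\ge2$. If $|h|_*=0$, use no noise and let $n\to\infty$ to get $u(h)=0$ almost surely. ∎

A run on a test problem has finite cost almost surely. We may therefore replace all infinite table entries by $0$ without affecting Proposition 1 or Lemma 4.

### 4.2 Averaging over scales

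For an integer $J\ge2$, define a random map $\varphi_J:\mathcal H\to E$ by
$$\varphi_J(h)=\frac1J\sum_{n=J}^{2J-1}\rho^{n(q-1)}\int u(\rho^{-n}h)\,\lambda(du)\qquad\text{if }|h|_*\le\sigma\rho^J,$$
and $\varphi_J(h)=0$ otherwise. For any $\varphi:\mathcal H\to E$ and any history $y\in E^t$, set
$$\Psi[\varphi](y)=\int_0^1\!\!\int_{\mathcal G}\rho^{s(q-1)}\,U\,\varphi\big(\operatorname{fl}(\rho^{-s}U^\top y)\big)\,dU\,ds, \tag{6}$$
where $dU$ is the Haar probability measure. For fixed $y$, the integral involves only finitely many values of $\varphi$. It is therefore continuous in $\varphi$ under pointwise convergence.

**Lemma 5.** *Along a subsequence, $\varphi_J$ converges in distribution in $E^{\mathcal H}$ to some $\varphi$. The map $\psi=\Psi[\varphi]$ is almost surely a homogeneous rule. If $p=\infty$, then $|\psi|\le B$.*

**Proof.** Lemma 4 bounds the $L^2$ norm of each summand of $\varphi_J(h)$ by $C|h|_*^{q-1}$. Since $\mathcal H$ is countable, the laws of $\varphi_J$ are tight.

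For fixed $h$ and large $J$, the difference $\varphi_J(\rho h)-\rho^{q-1}\varphi_J(h)$ telescopes to two terms of $L^2$ norm $O(1/J)$. Any subsequential limit thus satisfies $\varphi(\rho h)=\rho^{q-1}\varphi(h)$ for all $h$, almost surely.

By (5), the integrand in (6) is then periodic in $s$ with period one. Shifting $s$ by $\log_\rho c$ gives $\psi(cy)=c^{q-1}\psi(y)$. Invariance of Haar measure gives $\psi(Uy)=U\psi(y)$. For $p=\infty$, every step averages points in the ball of radius $B$. ∎

### 4.3 Realizing the average by splitting

Let $\nu$ be the law of $(a,U)$, where $a=\rho^{-s}$, $s$ is uniform on $[J,2J]$, and $U$ is an independent Haar element. Define
$$A=\Big(\int a^{-q}\,d\nu\Big)^{-1}\le\rho^{-J},\qquad d\nu'=A\,a^{-q}\,d\nu,\qquad n=\lfloor(1-1/J)/A\rfloor .$$
Draw $(a_j,U_j)$, $1\le j\le n$, independently from $\nu'$, and put $W=\sum_{j=1}^na_j^q$.

If $W<1$, add $a_0=(1-W)^{1/q}$ and $U_0=I$ to obtain a splitting $S_J$. Otherwise let $S_J$ be the identity. Give each new block $(i,j)$ an independent table $u_{ij}\sim\lambda$, and define
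$$\hat\psi_{J,i}(y)=\sum_ja_jU_j\,Z_\zeta\Big(u_{ij}\big(\operatorname{fl}(a_jU_j^\top y)\big)\Big). \tag{7}$$
The sum runs over the pieces of $S_J$. We take $\zeta$ small enough that $\|Z_\zeta(x)-x\|\le\min\{\eta/2,1/J\}$ on the split space.

**Lemma 6.** *For each $i$ and each fixed history $y$, we have $\hat\psi_{J,i}(y)-\Psi[\varphi_J](y)\to0$ in probability as $J\to\infty$.*

**Proof.** We have $\mathbb EW=nA\in[1-1/J-\rho^{-J},\,1-1/J]$ and $\operatorname{Var}W\le\rho^{-J}$. Hence $\mathbb P(W\ge1)\le J^2\rho^{-J}\to0$, and $a_0\to0$ in probability.

Removing $Z_\zeta$ changes (7) by at most $1/J$. Given $a_0$ with $a_0|y|_*\le\sigma$, Lemma 4 bounds the $L^2$ norm of the term $j=0$ by $Ca_0^q|y|_*^{q-1}$. That term therefore tends to zero in probability.

The remaining sum is $\sum_{j=1}^na_j^qV(a_j,U_j,u_{ij})$, where
$$V(a,U,u)=a^{1-q}\,U\,u\big(\operatorname{fl}(aU^\top y)\big).$$
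Its terms are i.i.d. given $\lambda$. For large $J$, its conditional mean is
$$nA\iint V\,d\nu\,d\lambda=nA\,\Psi[\varphi_J](y),$$
as one sees by dividing $[J,2J]$ into unit intervals and using (5).

Since $a^q\le\rho^{-J}$, the expected conditional variance is at most a constant depending on $E$ times
$$\rho^{-J}\,\mathbb E\iint|V|^2\,d\nu\,d\lambda\le\rho^{-J}C^2|y|_*^{2(q-1)}.$$
This tends to zero. Finally, $nA\to1$ and $\Psi[\varphi_J](y)$ is bounded in $L^2$. ∎

**Proof of Theorem 1.** Take $\psi$ and the subsequence from Lemma 5. Choose $\tau_0$ so that $\tau\le\tau_0d^{-1/p}$ implies $\|Q(x)-x\|\le\frac\eta2(1+\|x\|)$ on $E^d$, for every $w$.

Fix a problem $(F,\ell)$ and an oracle $g$. For each realization of $S=S_J$ and $w$, consider
$$\big(F\circ S,\ \ell\circ S,\ S^\top g(S\,\cdot\,,z),\ P\big),\qquad P(x)=x'+S^+\big(Q(Sx')-Sx'\big),\quad x'=Z_\zeta(x).$$
The map $S^\top$ preserves $\mathsf N$, and $\|P(x)-x\|\le\eta(1+\|x\|)$. This is therefore a test problem, and it satisfies $SP(x)=Q(Sx')$.

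When $g$ returns $y_i$ in block $i$, the piece $(i,j)$ sees $\operatorname{fl}(a_jU_j^\top y_i)$. Running the policy on the test problem thus queries $g$ at the points
$$\hat x_i^{(t)}=Q\Big(\hat\psi_{J,i}\big(g_i^{(1)},\dots,g_i^{(t-1)}\big)\Big). \tag{8}$$
Proposition 1, averaged over $S_J$ and $w$, gives $\mathbb E\,\ell(\hat x^{(N+1)})\le v$ for every $J$.

It remains to pass to the limit. Condition on the seeds. All queries in (3) and (8) lie in a fixed lattice. Hence all possible block histories lie in a countable set $\mathcal C$ that does not depend on $J$, $w$ or the rule.

By Lemmas 5 and 6 and Slutsky's theorem, the array $(\hat\psi_{J,i}(y))_{i\le d,\,y\in\mathcal C}$ converges in distribution along the subsequence to $(\psi(y))_{i\le d,\,y\in\mathcal C}$.

For fixed $w$, the output is a function of this array. That function is locally constant wherever no scalar entry, multiplied by $w$, is an odd multiple of $\tau/2$. A given array violates this condition for only countably many $w$. By Fubini's theorem, for almost every $w$ the limiting array satisfies it almost surely.

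For such $w$, the output of (8) converges in distribution on the lattice to the output of (3). Since $\ell\ge0$, Fatou's lemma gives
$$\mathbb E\,\ell(x^{(N+1)})\le v\le\mathfrak r+\delta_0.\qquad∎$$

Call an algorithm *zero-respecting* if each block stays zero until a nonzero response appears in that block. For $E=\mathbb R$ this is the definition in [1].

**Corollary 1.** *Under the hypotheses of Theorem 1, suppose every randomized zero-respecting algorithm with $N$ queries has worst-case expected loss at least $\epsilon$ on $\mathcal F$. Then $\mathfrak r_N(B,M)\ge\epsilon$ for all finite $B$ and $M$.*

**Proof.** Equivariance under $-I$ gives $\psi(0,\dots,0)=0$, and $Q(0)=0$. So (3) is zero-respecting. Let $\delta_0\to0$. ∎

## 5 Extensions

### 5.1 Convex optimization

Arjevani et al. [1] observe that the noiseless complexity and the estimation cost $\sigma^2/\epsilon^2$ multiply for non-convex problems, whereas they add for Euclidean convex problems. Under (1), the behavior of convex problems depends on the norm.

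**Theorem 2.** *Let $E=\mathbb R$, $\alpha=2$, $p\in[2,\infty]$ and $\sigma>0$. Let $\mathcal F$ consist of the convex $L$-smooth functions with a minimizer in the unit ball, with loss $F-\inf F$. For $1\le B<\infty$ and $0<\epsilon\le L/400$, let $N_\epsilon$ be the least $N$ with $\mathfrak r_N(B,1)\le\epsilon$. Then*
$$\frac{c\,H}{\log(L/\epsilon)}\le N_\epsilon\le C_pH,\qquad H=\Big(\frac L\epsilon\Big)^{\frac p{p+2}}+\Big(\frac L\epsilon\Big)^{\frac{p-2}{p+2}}\frac{\sigma^2}{\epsilon^2},$$
*where $c>0$ is numerical and $C_p$ depends only on $p$.*

At $p=2$ the two costs add. At $p=\infty$ they multiply, giving $L\sigma^2\epsilon^{-3}$. The $\epsilon^{-3}$ rate of stochastic Frank–Wolfe [15] is thus optimal in this model up to a logarithm. The proof, in Appendix B, applies Corollary 1 to a convex zero-chain.

### 5.2 Other oracles

Analyses of sign methods often assume that each coordinate has a noise bound that does not depend on $x$ [4]. Variance reduction uses several queries per seed and smooth noise. For $p=\infty$, Theorem 1 extends to both settings, with the qualifications below.

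**Proposition 2.** *Let $p=\infty$, keep the other hypotheses of Theorem 1, and define $\mathfrak r_N$ using the oracle model in question.*

*(a) Suppose oracles must satisfy $\sum_i\sup_x\||\xi_i(x,z)|_*\|_{L^\alpha}\le\sigma$. For every $d_0$, Theorem 1 holds for all $d\le d_0$, with $\psi$ and $\tau_0$ allowed to depend on $d_0$.*

*(b) Suppose each round consists of $K$ queries sharing one seed. Theorem 1 holds with rules $\psi:\bigsqcup_tE^{Kt}\to E^K$. It still holds if oracles must also satisfy $\mathsf N(\xi(x,z)-\xi(x',z))\le\bar L\|x-x'\|+\sigma_0$, provided $\sigma_0>0$.*

**Proof.** (a) Restrict $\mathcal F$ to the class generated under (A) and (S) by its problems with at most $d_0$ blocks. This cannot increase $\mathfrak r$. On the ball of radius $3B+1$, the generating problems satisfy
$$\sum_i\sup_x|\nabla_iF(x)|_*\le d_0G,\qquad\sum_i\sup_{\|x-x'\|\le s}|\nabla_iF(x)-\nabla_iF(x')|_*\le d_0\,\omega(s).$$
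Averaging and splitting preserve these bounds and the stronger noise condition. Use $d_0G$ and $d_0\omega$ in (4). The estimates for $b$ and $g^\star$ in Lemma 3 then hold with the supremum over $x$ inside the sum. The rest of the proof is unchanged.

(b) Let tables take values in $\mathcal X^K$ and histories lie in $\mathcal Y^{Kt}$, with $\mathcal G$ acting on each entry. The output is the first point of the last batch. The only step that used $K=1$ was Lemma 4, which is immediate for $p=\infty$.

The additional noise condition is preserved by splitting. For $g^\star$, its left side is at most
$$(1-\delta)\Big(\bar L\big(\|x-x'\|+2\eta(1+2B)\big)+\sigma_0\Big)+4\beta/\theta .$$
This is at most $\bar L\|x-x'\|+\sigma_0$ when $\eta$ is small enough. ∎

## 6 Discussion

For admissible classes with positive noise, homogeneous block-wise rules match every dimension-free guarantee of a bounded-query algorithm. Three limitations remain.

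**Explicit rules.** The rule comes from a compactness argument and may use a block's entire history. Adam keeps two auxiliary numbers per coordinate. We do not know which classes have near-optimal rules with such a small state.

**Moderate dimension.** Lemma 2 needs many blocks for each possible history, so our proof uses a dimension at least exponential in $N$. Theorem 1 makes no comparison with guarantees that grow with $d$, even logarithmically.

**Exact information.** The proof uses a small part of the noise budget to hide rounding. It does not cover noiseless gradients, exact function values or exact mean-squared smoothness. It also does not cover queries whose norm grows with the dimension.

# Appendix

## A Proof of Lemma 2

By conditioning on its randomness, we may assume the player is deterministic. Let $\zeta$ be the smallest threshold among the test problems in $\pi$. Applying $Z_\zeta$ to the player's queries leaves the responses unchanged and does not increase the cost, so we assume this has been done.

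**Reduction to finitely many states.** Let $\mathcal X_0$ consist of $0$ and the points $x\in\mathcal X$ with $|x|\ge\zeta$ and $\kappa|x|^p\le c$. The last condition is omitted for $p=\infty$. This set is finite. We can therefore choose a finite $\mathcal Y_0\subset\mathcal Y$ with the following property. For every test problem in $\pi$ and every query with blocks in $\mathcal X_0$, all response blocks lie in $\mathcal Y_0$ with probability at least $1-\varepsilon/(2cN)$.

A copy is *alive* until one of its query blocks leaves $\mathcal X_0$ or one of its response blocks leaves $\mathcal Y_0$. The *state* of a live copy is its test problem together with its transcript. The state of a dead copy is the cause of its death. There are finitely many states, and their number does not depend on $m$.

Give each copy a final *score*:

- $c$ if it died through a query;
- $0$ if it died through a response;
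- $\min\{c,\text{cost}\}$ if it survived.

The score is a function of the final state and never exceeds the cost.

**Conditional uniformity.** Call a pair consisting of a copy and a block position a *slot*. Let $\Pi$ be the random bijection from slots to labels. Before round $t$, let $H$ be the array of block transcripts, including both queries and responses, indexed by slots. Let $H'=H\circ\Pi^{-1}$ be the same array indexed by labels.

The probability of a particular value of $(\Pi,H)$ is a product of three factors:

1. the uniform probability of the bijection;
2. the indicator that the queries agree with the player's strategy, which depends only on $H'$;
3. the probability of the responses given the queries, which depends only on $H$.

Given $(H,H')$, the bijection $\Pi$ is therefore uniform among those consistent with the two arrays.

Condition also on the labels of the dead slots, and group the live slots by their block transcript $h$. The set of labels in each group is now determined. Their assignment to the slots is uniform, independently across groups.

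The next query at each label is a function of $H'$. Merge all values outside $\mathcal X_0$ into one symbol $\dagger$. Let $\gamma_t(\cdot\mid h)$ be the empirical distribution of the next queries in group $h$, or the point mass at $0$ if the group is empty. Each group then receives a uniformly random arrangement of a multiset with these frequencies.

**Comparison with independent choices.** Consider a group of size $n_h$. Generate its arrangement by first drawing i.i.d. values from $\gamma_t(\cdot\mid h)$. Then choose uniformly the surplus entries of each overrepresented symbol, and replace them by the missing symbols in uniformly random order. The result has the right counts and is exchangeable, so it is uniform. By the binomial variance bound, the expected number of changed entries is at most $\sqrt{(|\mathcal X_0|+1)n_h}$.

There are boundedly many groups, and each changed entry affects one copy. Only $O(\sqrt m)$ copies are therefore affected in expectation.

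With the i.i.d. values, the copies make conditionally independent transitions according to a Markov matrix $\Gamma_t$ determined by $\gamma_t$. Let $\mu_t$ be the empirical distribution of states after round $t$, where round $N+1$ has no response. The coupling and a second variance bound give
$$\mathbb E\|\mu_t-\mu_{t-1}\Gamma_t\|_1=O(m^{-1/2}).$$
Markov matrices are contractions in $\ell_1$. Telescoping for each realization of the matrices yields
$$\mathbb E\|\mu_{N+1}-\mu_0\Gamma_1\cdots\Gamma_{N+1}\|_1=O(m^{-1/2}), \tag{9}$$
with a constant that does not depend on the player.

**The matching policy.** Fix a realization of $\gamma_1,\dots,\gamma_{N+1}$. Sample a table recursively along the tree of response histories. At a history of length $t-1$, draw the entry from $\gamma_t(\cdot\mid h)$, where $h$ consists of those responses and the entries already drawn at their prefixes. Read $\dagger$ as $\infty$; this symbol does not occur when $p=\infty$. Use the entry $0$ once a transcript has left the finite alphabets.

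This defines a policy $\lambda$ whose final state distribution under $\pi$ is $\mu_0\Gamma_1\cdots\Gamma_{N+1}$. Its score differs from $\min\{c,\text{cost}\}$ only when the copy dies through a response, which has probability at most $\varepsilon/(2c)$. Its expected score is hence at least $\min_{\lambda'}r_c(\lambda',\pi)-\varepsilon/2$.

This bound holds for every realization of the $\gamma_t$. Since scores lie in $[0,c]$, (9) and Markov's inequality prove the lemma. ∎

## B Proof of Theorem 2

### B.1 Lower bound

Let $T$ be the largest integer with $64\epsilon T^{1+2/p}\log(T+2)\le L$. The assumption $\epsilon\le L/400$ gives $T\ge2$. Put
$$\gamma=\frac1{2T},\qquad\mu=\frac{\gamma}{\log(T+2)},\qquad o=\frac1{T+1}.$$
On the probability simplex indexed by $0,\dots,T$, let $R(w)=\mu\sum_i(w_i+o)\log(w_i+o)$. For $x\in\mathbb R^T$ define
$$F(x)=16\epsilon\max_w\{\langle w,u(x)\rangle-R(w)\},\qquad u_0=-1,\quad u_i(x)=-T^{1/p}x_i-i\gamma\quad(i\ge1).$$
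This function is convex.

By Cauchy–Schwarz and $\sum_i(w_i+o)=2$, the function $R$ is $(\mu/2)$-strongly convex in $\ell_1$. The maximizer $w$ is therefore a $(2/\mu)$-Lipschitz function of $u$, from $\ell_\infty$ to $\ell_1$. Since $\nabla_iF=-16\epsilon T^{1/p}w_i$, the smoothness constant of $F$ is at most $32\epsilon T^{2/p}/\mu\le L$.

If $w_i>0$, the optimality conditions give, for every $j$,
$$u_j-u_i\le\mu\log\frac{w_j+o}{w_i+o}<\gamma. \tag{10}$$
At $x^\star=T^{-1/p}(1,\dots,1)$ we have $u_0-u_i\ge\gamma$ for all $i\ge1$. Hence $\nabla F(x^\star)=0$, and $F$ belongs to the class.

The partial derivatives of $R$ lie in an interval of length $\gamma$, so $R$ varies by at most $\gamma$ on the simplex. If $x_T=0$, then $\max_iu_i(x)\ge-1/2$, whereas $\max_iu_i(x^\star)=-1$. Therefore
$$x_T=0\quad\Longrightarrow\quad F(x)-F(x^\star)\ge16\epsilon(1/2-\gamma)\ge4\epsilon .$$

Let $k(x)$ be the last nonzero index of $x$, with $k(0)=0$. By (10) with $j=k(x)+1$, we have $\nabla_iF(x)=0$ for $i>k(x)+1$. Following [1], let the oracle multiply coordinate $k(x)+1$ of the gradient, if it exists, by $z/\vartheta$, where
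$$z\sim\mathrm{Bernoulli}(\vartheta),\qquad\vartheta=\min\big\{1,(16\epsilon T^{1/p}/\sigma)^2\big\}.$$
Only that coordinate is noisy, and its variance is at most $\sigma^2$.

A zero-respecting algorithm needs $T$ rounds with $z=1$ before it can make $x_T$ nonzero. If $N\le T/(2\vartheta)$, Markov's inequality shows that this happens with probability at most $1/2$. Its expected loss is then at least $2\epsilon$. Corollary 1 gives
$$N_\epsilon>\frac T{2\vartheta}=\Omega\big(T+T^{1-2/p}\sigma^2/\epsilon^2\big).$$
Substituting $T=\Omega\big((L/(\epsilon\log(L/\epsilon)))^{p/(p+2)}\big)$ proves the lower bound.

### B.2 Upper bound

We use accelerated stochastic mirror descent [19] with minibatches. For $p<\infty$, let $D$ be the Bregman divergence of $\|\cdot\|_p^p$. It satisfies $D(v,v')\ge c_p\|v-v'\|^p$ for some $c_p>0$, and $D(x^\star,0)\le1$ for a minimizer $x^\star$ in the unit ball.

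Let $A_t=t(t+1)/2$ and $x_0=v_0=0$. For $t=1,\dots,T$ set
$$m_t=\frac{A_{t-1}x_{t-1}+tv_{t-1}}{A_t},\qquad v_t\in\arg\min_{\|v\|\le1}\big\{t\langle\bar g_t,v\rangle+\chi D(v,v_{t-1})\big\},\qquad x_t=\frac{A_{t-1}x_{t-1}+tv_t}{A_t}.$$
Here $\bar g_t=\nabla F(m_t)+\xi_t$ is the average of $n$ responses at $m_t$. All queries lie in the unit ball. Since $q\le2$, condition (1) gives $\mathbb E\|\xi_t\|_*^q\le(\sigma/\sqrt n)^q$.

Write $e_t=F(x_t)-F(x^\star)$ and $s_t=\|v_t-v_{t-1}\|$. Smoothness and convexity give
$$A_te_t\le A_{t-1}e_{t-1}+t\langle\nabla F(m_t),v_t-x^\star\rangle+Ls_t^2 .$$
Optimality of $v_t$ gives
$$t\langle\bar g_t,v_t-x^\star\rangle\le\chi\big(D(x^\star,v_{t-1})-D(x^\star,v_t)-c_ps_t^p\big).$$

Sum over $t$, use $\mathbb E\langle\xi_t,v_{t-1}-x^\star\rangle=0$, and apply Hölder's inequality. With $s=(\sum_t\mathbb Es_t^p)^{1/p}$ we obtain
$$A_T\,\mathbb Ee_T\le\chi+LT^{1-2/p}s^2+T^{1+1/q}\frac\sigma{\sqrt n}\,s-\chi c_ps^p .$$
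Take $\chi=(LT^{1-2/p}+T^{1+1/q}\sigma/\sqrt n)/c_p$. Since $\max\{s,s^2\}-s^p\le1$, it follows that
$$\mathbb Ee_T=O_p\Big(\frac L{T^{1+2/p}}+\frac\sigma{\sqrt n\,T^{1/p}}\Big).$$
For $p=\infty$, the same bound follows by omitting the Bregman term and using $s_t\le2$.

Choose $T$ of order $(L/\epsilon)^{p/(p+2)}$ and $n$ of order $1+\sigma^2/(\epsilon^2T^{2/p})$, with sufficiently large constants. The expected error is then at most $\epsilon$ after $nT=O_p(H)$ queries. ∎
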